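# A SHARP BOUND FOR FREELY VARYING PENALTIES IN THE AUGMENTED LAGRANGIAN-BASED METHOD WITH FULL JACOBIAN DECOMPOSITION FOR STRONGLY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the augmented Lagrangian-based method with full Jacobian decomposition, without proximal terms or correction steps, for solvable separable variational inequalities with $m\ge2$ continuous, strongly monotone blocks. Let $\mu_i$ be the moduli, $B_i$ the constraint matrices, and $\beta_*=\frac{2}{3m-4}\min_i\mu_i/\|B_i\|^2$. We prove that the method converges for every positive penalty sequence with $\limsup\beta_k<\beta_*$ and $\sum\beta_k=\infty$, however it oscillates. We also determine exactly which sequences in $(0,\beta_*]$ give convergence on all problems with given $m$ and $\beta_*$. For $m\ge3$ the condition is $\sum\beta_k=\sum(\beta_*-\beta_k)=\infty$. The constant $2/(3m-4)$ cannot be enlarged, and the larger constant $2/(m-1)$ stated by Yan is incorrect. If $\sup\beta_k<\beta_*$, a weighted average of the primal iterates has squared error $O(1/\sum_{j<k}\beta_j)$. The same holds for the last iterate in strongly convex minimization with $m\ge3$.

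*2020 Mathematics Subject Classification.* 49M27, 65K15, 90C25.

*Key words and phrases.* Variational inequality, Jacobian decomposition, augmented Lagrangian-based method, variable penalty, sharp convergence condition.

## 1. Introduction

The problem treated in this paper is the separable variational inequality: find $y_i^*\in\mathcal Y_i$ $(i=1,\dots,m)$ and $\lambda^*\in\mathbb R^l$ such that

$$
(y_i-y_i^*)^T\big(g_i(y_i^*)-B_i^T\lambda^*\big)\ge0\quad\forall y_i\in\mathcal Y_i,\ i=1,\dots,m,\qquad \sum_{i=1}^mB_iy_i^*=b. \tag{1}
$$

Here $m\ge2$, each $\mathcal Y_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex, and each $g_i:\mathcal Y_i\to\mathbb R^{n_i}$ is continuous and strongly monotone with modulus $\mu_i>0$. We assume that a solution exists. Problems of this form describe traffic and market equilibria. With subgradients in place of the $g_i$, they are also the optimality conditions of

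$$
\min\Big\{\sum_{i=1}^m\phi_i(y_i)\ \Big|\ \sum_{i=1}^mB_iy_i=b\Big\}, \tag{2}
$$

where each $\phi_i$ is proper, closed and $\mu_i$-strongly convex.

The augmented Lagrangian subproblem for (1) can be split in two standard ways. The Gauss–Seidel splitting is the multi-block alternating direction method of multipliers (ADMM), which Han and Yuan [4] analyzed under strong convexity. The Jacobian splitting, our subject, updates all blocks in parallel. He, Hou and Yuan [5] showed that it can diverge on convex problems. Convergence can be restored by a relaxation step [5] or by proximal terms [1, 6].

Wang, Desai and He [14] proved that the unmodified method converges under strong convexity when the constant penalty $\beta$ is suitably restricted. Put $\sigma=\min_i\mu_i/\|B_i\|^2$. Yan [15, Theorem 3.3] stated convergence for (1) whenever $0<\beta\le2\sigma/(m-1)$. One estimate in that proof omits a factor $m$, and the statement is false (Remark 2). With the factor restored, the proof gives $\beta<2\sigma/(m(m-1))$.

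The strongest constant-penalty result known to us comes from the primal-dual hybrid gradient method (PDHG). Write $B=(B_1,\dots,B_m)$. In the dual variable $\lambda^k-\beta(By^k-b)$, the Jacobian method for (2) is PDHG with preconditioners $\beta\operatorname{diag}(B_i^TB_i)$ and $\beta^{-1}I$. By Ma, Cai, Jiang and Han [9, Theorem 3.1], it therefore converges if

$$
\operatorname{diag}\big(\mu_iI+2\beta B_i^TB_i\big)\succ\tfrac32\beta B^TB. \tag{3}
$$

They also show that the constants in their PDHG condition are tight. Condition (3) holds when $\beta<2\sigma/(3m-4)$, so for minimization with a constant penalty this range follows from their work.

The moduli $\mu_i$ are seldom known, which was the motivation of [15], and in practice the penalty is changed during the run. The results on varying parameters that we know for methods of this type restrict how consecutive values are related. They require summable relative changes [2, 7], a line search with bounded growth [10], or a prescribed schedule [12]. Freely varying steps are classical for Tseng's alternating minimization algorithm [13], but there the strongly convex block carries no penalty term and does not depend on the previous primal iterate. In the Jacobian method variation can do harm: alternating between two penalties that both satisfy (3) may cause divergence (Remark 3).

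We show that below $\beta_*=2\sigma/(3m-4)$ no restriction on the variation is needed.

* The method converges for (1) whenever $\limsup\beta_k<\beta_*$ and $\sum\beta_k=\infty$. Slowly vanishing penalties therefore work without any knowledge of the moduli. The bound is sharp over the class of problems with given $m$ and $\sigma$, even for constant penalties.
* For sequences in $(0,\beta_*]$ we give a necessary and sufficient condition for convergence on this class.
* In these results $m$ can be replaced by a coupling constant $\kappa\in[2,m]$. For example, if each constraint involves at most two blocks, the bound is $\sigma$ for every $m$.
* For $\sup\beta_k<\beta_*$ we obtain an error bound of optimal order for a weighted average of the iterates. For (2) it also holds for the last iterate, provided $\beta_k\le\sigma/2$, which is automatic when $\kappa\ge8/3$.

The proof uses monotonicity between consecutive iterates, a standard device for ADMM (see [8]), and a Lyapunov function with a lagged difference, as for Popov's method [11]. The new ingredient is to weight the consecutive-iterate inequality by $1-\beta_{k-1}/\beta_*$. With this weight, one Lyapunov function decreases for every pair of successive penalties up to the sharp bound.

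Section 2 fixes the notation and the problem class. Section 3 states the method and proves the results, and Section 4 concludes.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\|\cdot\|$ for the Euclidean and spectral norms. For $y=(y_1,\dots,y_m)$ let $\|y\|_\mu^2=\sum_i\mu_i\|y_i\|^2$.

To treat (1) and (2) together, consider the problem

$$
B_i^T\lambda^*\in T_i(y_i^*)\quad(i=1,\dots,m),\qquad\sum_{i=1}^mB_iy_i^*=b, \tag{4}
$$

where $T_i$ is maximal monotone and $\mu_i$-strongly monotone with $\mu_i>0$. The latter means that $\langle p-p',z-z'\rangle\ge\mu_i\|z-z'\|^2$ whenever $p\in T_i(z)$ and $p'\in T_i(z')$. For (1), $T_i$ is $g_i$ plus the normal cone of $\mathcal Y_i$. For (2), $T_i=\partial\phi_i$. Both operators are well known to be maximal monotone. We also use the standard facts that the graph of $T_i$ is closed and that $T_i+\beta B_i^TB_i$ has a single-valued, everywhere defined inverse for each $\beta>0$.

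**Definition 2.1.** Let $\sigma>0$ and $2\le\kappa\le m$. The class $\mathcal P(m,\kappa,\sigma)$ consists of the solvable problems (4) such that

$$
\mu_i\ge\sigma\|B_i\|^2\ \ \text{for all } i,\qquad\Big\|\sum_{i=1}^mB_iy_i\Big\|^2\le\kappa\sum_{i=1}^m\|B_iy_i\|^2\ \ \text{for all } y. \tag{5}
$$

For this class we put

$$
\beta_*=\frac{2\sigma}{3\kappa-4}.
$$

Note that $(\kappa-1)\beta_*\le\sigma$. By the Cauchy–Schwarz inequality in each coordinate, the second condition in (5) holds if every row of $B$ has nonzero entries in at most $\kappa$ blocks. In particular, $\kappa=m$ is always admissible.

Let $X=\operatorname{ran}B_1\times\dots\times\operatorname{ran}B_m$ and define $S:X\to\mathbb R^l$ by $Sx=\sum_ix_i$. Since $\|S\|^2\le\kappa$, we can attach to each $x\in X$ the vectors

$$
\xi=\kappa^{-1/2}Sx,\qquad\eta=(I-\kappa^{-1}S^*S)^{1/2}x,
$$

where $S^*$ is the adjoint of $S$. Then $\langle x,x'\rangle=\langle\xi,\xi'\rangle+\langle\eta,\eta'\rangle$. We set

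$$
N(x,x')=\sum_{i\ne j}\langle x_i,x_j'\rangle=(\kappa-1)\langle\xi,\xi'\rangle-\langle\eta,\eta'\rangle,\qquad
\|x\|_H^2=(\kappa-1)\|\xi\|^2+\|\eta\|^2. \tag{6}
$$

It follows that

$$
|N(x,x')|\le\|x\|_H\|x'\|_H,\qquad\|x\|^2\le\|x\|_H^2\le(\kappa-1)\|x\|^2. \tag{7}
$$

## 3. Convergence analysis

We state the method, prove three lemmas, and then derive the convergence theorem and the error bounds.

**Augmented Lagrangian-based method with full Jacobian decomposition and varying penalty**

**S0.** Take any $(y^0,\lambda^0)$ and set $k=0$.

**S1.** Choose $\beta_k>0$. For $i=1,\dots,m$ in parallel, find $y_i^{k+1}$ such that

$$
p_i^{k+1}:=B_i^T\Big[\lambda^k-\beta_k\Big(\sum_{j\ne i}B_jy_j^k+B_iy_i^{k+1}-b\Big)\Big]\in T_i(y_i^{k+1}). \tag{8}
$$

**S2.** Set

$$
\lambda^{k+1}=\lambda^k-\beta_k\Big(\sum_{i=1}^mB_iy_i^{k+1}-b\Big), \tag{9}
$$

increase $k$ by one, and return to S1.

**Remark 1.** For problem (1) and $\beta_k\equiv\beta$, this is the method of [15]. Our estimates hold along each individual run, so $\beta_k$ may be computed from the earlier iterates by any rule that respects the stated conditions.

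Fix a problem in $\mathcal P(m,\kappa,\sigma)$ and a solution $(y^*,\lambda^*)$. Put $p_i^*=B_i^T\lambda^*$ and

$$
x^k=\big(B_i(y_i^k-y_i^*)\big)_{i=1}^m,\qquad d^k=x^{k+1}-x^k.
$$

Let $\xi^k,\eta^k$ be the vectors attached to $x^k$. For $k\ge1$, strong monotonicity and (5) give

$$
\Delta_k:=\langle p^k-p^*,y^k-y^*\rangle\ge\|y^k-y^*\|_\mu^2\ge\sigma\|x^k\|^2. \tag{10}
$$

We write $\delta_k=\Delta_k-\sigma\|x^k\|^2\ge0$.

**Lemma 3.1.** *For $k\ge0$,*

$$
\Delta_{k+1}=\langle\lambda^{k+1}-\lambda^*,Sx^{k+1}\rangle+\beta_kN(d^k,x^{k+1}), \tag{11}
$$

$$
\|\lambda^k-\lambda^*\|^2-\|\lambda^{k+1}-\lambda^*\|^2=2\beta_k\Delta_{k+1}+\beta_k^2\big[\kappa\|\xi^{k+1}\|^2-2N(d^k,x^{k+1})\big]. \tag{12}
$$

*For $k\ge1$,*

$$
\frac{\beta_{k-1}}2\big(\|d^{k-1}\|_H^2+\|d^k\|_H^2\big)\ge\sigma\|d^k\|^2+\beta_k\kappa\langle\xi^{k+1},\xi^{k+1}-\xi^k\rangle-\beta_kN(d^k,d^k). \tag{13}
$$

*Proof.* By (8) and (9),

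$$
\lambda^k=\lambda^{k+1}+\beta_kSx^{k+1},\qquad p_i^{k+1}=B_i^T\Big(\lambda^{k+1}+\beta_k\sum_{j\ne i}d_j^k\Big). \tag{14}
$$

The second equation gives (11). Expanding $\|\lambda^k-\lambda^*\|^2$ by the first and inserting (11) gives (12).

Let $k\ge1$. For any $z=(z_1,\dots,z_m)$ and $\hat z=(B_iz_i)_{i=1}^m$, (14) yields

$$
\langle p^k-p^{k+1},z\rangle=\beta_k\langle Sx^{k+1},S\hat z\rangle+\beta_{k-1}N(d^{k-1},\hat z)-\beta_kN(d^k,\hat z). \tag{15}
$$

Take $z=y^{k+1}-y^k$, so that $\hat z=d^k$. By strong monotonicity the left side is at most $-\sigma\|d^k\|^2$. Bounding $N(d^{k-1},d^k)$ by (7) gives (13). $\square$

The next lemma contains the algebra of the proof.

**Lemma 3.2.** *Let $r,t\in(0,1]$ and $u=1-r$. For vectors $a,c$ put $h=c-a$ and*

$$
\begin{aligned}
J&=r\|a\|^2+t\|c\|^2+\tfrac12\big[u(1+u)-t(1-t)\big]\|h\|^2,\\
F(a,c)&=J+2t^2\langle a,c\rangle+ut\big(\|c\|^2-\|a\|^2\big),\\
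G(a,c)&=J+2t^2\langle a,c\rangle+\tfrac12ut\big(\|c\|^2-\|a\|^2\big)+t(1-t)\|c\|^2+\tfrac12u(1-t)\|h\|^2,\\
K(a,c)&=J+2t^2\langle c,h\rangle+ut\|h\|^2,\\
L(a,c)&=3t\|c\|^2+\tfrac32u\|h\|^2.
\end{aligned}
$$

*Then*

$$
F\ge\tfrac12\|uh+t(a+c)\|^2+\tfrac12\big[r(1-r)+t(1-t)\big]\|a\|^2,
$$

$$
K\ge\frac{r+t}{10}\|a\|^2,\qquad\min\{G,L\}\ge\frac{ut}8\big(\|a\|^2+\|c\|^2\big).
$$

*Proof.* The coefficients of $\|a\|^2$, $\langle a,c\rangle$ and $\|c\|^2$ in $F$ are, respectively,

$$
1-\tfrac12(u+t)+\tfrac12(u-t)^2,\qquad(t-u)(1+u+t),\qquad\tfrac12(u+t)(1+u+t).
$$

Hence

$$
(u+t)F=\tfrac12(1+u+t)\|uh+t(a+c)\|^2+\big[u(1-u)+t(1-t)\big]\|a\|^2.
$$

Since $0<u+t\le2$ and $u(1-u)=r(1-r)$, the bound for $F$ follows.

Next, $2G\ge F+(J+2t^2\langle a,c\rangle)$. Using $r+u=1$ we find

$$
\begin{aligned}
J+2t^2\langle a,c\rangle={}&r\Big[(1-t)\|a\|^2+\frac{t(1+t)}2\|a+c\|^2\Big]\\
&+u\Big[t\|c\|^2+\frac{t^2}2\|a+c\|^2+\frac{1-t+u}2\|h\|^2\Big].
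\end{aligned}
$$

As $F\ge0$ and $\|c\|^2+\frac12\|c\pm a\|^2\ge\frac14(\|a\|^2+\|c\|^2)$, we obtain

$$
2G\ge ut\Big[\|c\|^2+\frac t2\|c+a\|^2+\frac{1-t}2\|c-a\|^2\Big]\ge\frac{ut}4\big(\|a\|^2+\|c\|^2\big).
$$

For $L$ and $K$ we use $\|a\|^2\le2\|c\|^2+2\|h\|^2$. It gives

$$
L\ge\tfrac32ut\big(\|c\|^2+\|h\|^2\big)\ge\tfrac12ut\big(\|a\|^2+\|c\|^2\big).
$$

Finally, $K=rK_0+uK_1$, where

$$
\begin{aligned}
K_0&=\|a\|^2+t\|c\|^2+2t^2\langle c,h\rangle-\tfrac12t(1-t)\|h\|^2,\\
K_1&=t\|c\|^2+2t^2\langle c,h\rangle+\tfrac12(1+u+t+t^2)\|h\|^2.
\end{aligned}
$$

In $K_0$, substitute $2\langle c,h\rangle=\|c\|^2+\|h\|^2-\|a\|^2$ and bound the last term using $\|h\|^2\le2\|a\|^2+2\|c\|^2$. This gives

$$
K_0\ge(1-t)\|a\|^2+2t^2\|c\|^2+t^2\|h\|^2\ge\big(1-t+\tfrac12t^2\big)\|a\|^2\ge\tfrac12\|a\|^2.
$$

Since $1+t+t^2\ge3t$,

$$
K_1\ge t\big(\|c\|^2-2\|c\|\|h\|+\tfrac32\|h\|^2\big)\ge\frac t5\big(\|c\|^2+\|h\|^2\big)\ge\frac t{10}\|a\|^2.
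$$

It remains to note that $r/2+(1-r)t/10\ge(r+t)/10$. $\square$

Put $t_k=\beta_k/\beta_*$ and $\theta_k=t_k(1-t_k)$, with the conventions $t_{-1}=1$, $\theta_{-1}=0$ and $d^{-1}=0$. Our Lyapunov function is

$$
V_k=\beta_*^{-2}\|\lambda^k-\lambda^*\|^2+t_{k-1}\|x^k\|_H^2+\tfrac12\theta_{k-1}\|d^{k-1}\|_H^2.
$$

Its initial value $V_0$ does not depend on the penalties.

**Lemma 3.3.** *Suppose that $0<\beta_k\le\beta_*$ for all $k$. Then, for $k\ge0$,*

$$
\begin{aligned}
V_k-V_{k+1}\ge{}&\frac{\theta_{k-1}+\theta_k}{10}\|\xi^k\|^2+\frac{t_{k-1}+t_k}{10}\|\eta^k\|^2+\frac{2t_k}{\beta_*}\delta_{k+1}\\
&+\frac{\kappa-2}8(1-t_{k-1})t_k\big(\|x^k\|^2+\|x^{k+1}\|^2\big)\\
&+\frac12\big\|(1-t_{k-1})(\xi^{k+1}-\xi^k)+t_k(\xi^{k+1}+\xi^k)\big\|^2,
\end{aligned} \tag{16}
$$

*and*

$$
\|x^k\|^2\le8V_k. \tag{17}
$$

*Proof.* Write $r=t_{k-1}$, $t=t_k$ and $u=1-r$, and recall that $2\sigma/\beta_*=3\kappa-4$. We divide (12) by $\beta_*^2$. We also multiply (13) by $u/\beta_*$, which gives a lower bound for $\frac12\theta_{k-1}\|d^{k-1}\|_H^2$. For $k=0$ we have $u=0$, so (13) is not needed. The result is

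$$
\begin{aligned}
V_k-V_{k+1}-\frac{2t}{\beta_*}\delta_{k+1}\ge{}&(3\kappa-4)t\|x^{k+1}\|^2+t^2\big[\kappa\|\xi^{k+1}\|^2-2N(d^k,x^{k+1})\big]\\
&+r\|x^k\|_H^2-t\|x^{k+1}\|_H^2-\tfrac12t(1-t)\|d^k\|_H^2\\
&+u\Big[\frac{3\kappa-4}2\|d^k\|^2+t\kappa\langle\xi^{k+1},\xi^{k+1}-\xi^k\rangle-tN(d^k,d^k)-\frac r2\|d^k\|_H^2\Big].
\end{aligned}
$$

By (6), the right side splits into a $\xi$-part and an $\eta$-part. With $(a,c)=(\xi^k,\xi^{k+1})$ and $h=c-a$, the $\xi$-part is

$$
\begin{aligned}
&(3\kappa-4)t\|c\|^2+t^2\big[\kappa\|c\|^2-2(\kappa-1)\langle c,h\rangle\big]+(\kappa-1)\big[r\|a\|^2-t\|c\|^2-\tfrac12t(1-t)\|h\|^2\big]\\
&\qquad+u\Big[\frac{3\kappa-4}2\|h\|^2+t\kappa\langle c,h\rangle-(\kappa-1)\Big(t+\frac r2\Big)\|h\|^2\Big].
\end{aligned}
$$

This expression is affine in $\kappa$. Using $2\langle c,h\rangle=\|c\|^2-\|a\|^2+\|h\|^2$, one finds that it equals $F(a,c)+(\kappa-2)G(a,c)$. With $(a,c)=(\eta^k,\eta^{k+1})$, the $\eta$-part is

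$$
(3\kappa-5)t\|c\|^2+2t^2\langle c,h\rangle+r\|a\|^2+\Big[u\Big(\frac{3\kappa-4}2+t-\frac r2\Big)-\frac{t(1-t)}2\Big]\|h\|^2,
$$

which equals $K(a,c)+(\kappa-2)L(a,c)$. Lemma 3.2 now gives (16).

If $r\ge\frac12$, then $\|x^k\|^2\le2V_k$. If $r<\frac12$, then $k\ge1$ and $r^2\le\theta_{k-1}$, so $r\|d^{k-1}\|_H\le\sqrt{2V_k}$. In that case (7), (10) and (11) give

$$
\sigma\|x^k\|\le\sqrt\kappa\,\|\lambda^k-\lambda^*\|+\beta_*r\sqrt{\kappa-1}\,\|d^{k-1}\|_H\le\beta_*\big(\sqrt\kappa+\sqrt{2(\kappa-1)}\big)\sqrt{V_k}.
$$

Since $\kappa\le2(\kappa-1)$ and $(\kappa-1)\beta_*\le\sigma$, this proves (17). $\square$

Summing (16) and using $t_k\ge\theta_k$, we obtain

$$
\frac1{10}\sum_{k\ge0}\theta_k\big(\|x^k\|^2+\|x^{k+1}\|^2\big)+\frac2{\beta_*}\sum_{k\ge0}t_k\delta_{k+1}\le V_0. \tag{18}
$$

We can now prove the main theorem.

**Theorem 3.4.** *Let $\sigma>0$, $2\le\kappa\le m$ and $\beta_*=2\sigma/(3\kappa-4)$.*

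*(a) Let $0<\beta_k\le\beta_*$ for all $k$, and $t_k=\beta_k/\beta_*$. The sequence $(y^k,\lambda^k)$ converges to a solution for every problem in $\mathcal P(m,\kappa,\sigma)$ and every starting point if and only if*

$$
\begin{cases}
\displaystyle\sum_kt_k=\infty\quad\text{and}\quad\sum_k(1-t_k)=\infty,&\text{when }\kappa>2,\\[3mm]
\displaystyle\sum_k\big[t_k(1-t_k)+(1-t_{k-1})t_kt_{k+1}\big]=\infty,&\text{when }\kappa=2.
\end{cases} \tag{19}
$$

*(b) There is a quadratic problem (2) in $\mathcal P(m,\kappa,\sigma)$ on which, from suitable starting points, the method cycles for $\beta_k\equiv\beta_*$ and is unbounded for every constant penalty $\beta>\beta_*$.*

*Proof.* We begin with an observation about the case $\kappa=2$. Suppose that $\sum\theta_k<\infty$, and let $\hat t_k$ be a point of $\{0,1\}$ nearest to $t_k$. Then $\sum|t_k-\hat t_k|\le2\sum\theta_k<\infty$. In this situation (19) holds exactly when

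$$
(\hat t_{k-1},\hat t_k,\hat t_{k+1})=(0,1,1)\quad\text{for infinitely many }k. \tag{20}
$$

*Step 1: under (19), $x^k\to0$ and $x^{k+1}\to0$ along some infinite index set $\mathcal K$.* By Lemma 3.3, $\{\lambda^k\}$ and $\{x^k\}$ are bounded, and every term on the right side of (16) is summable.

Let $\kappa>2$. By the second line of (16), it suffices to show that $\sum(1-t_{k-1})t_k=\infty$. If this sum were finite, then $t_{k-1}\le\frac12<t_k$ would occur only finitely often. So either $t_k\le\frac12$ for all large $k$, or $t_k>\frac12$ for all large $k$. The first case gives $\sum t_k<\infty$ and the second gives $\sum(1-t_k)<\infty$. Both contradict (19).

Let $\kappa=2$. If $\sum\theta_k=\infty$, the claim follows from (18). Otherwise (20) holds, so $(t_{k-1},t_k,t_{k+1})\to(0,1,1)$ along a subsequence. Along it, the last line of (16) at indices $k$ and $k+1$, together with boundedness, gives $\xi^{k+1}\to0$ and $\xi^{k+2}+\xi^{k+1}\to0$. The $\eta$-term of (16) at indices $k+1$ and $k+2$ gives $\eta^{k+1},\eta^{k+2}\to0$. Shifting the subsequence by one proves the claim.

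*Step 2: sufficiency in (a).* Shrinking $\mathcal K$, assume that $\lambda^{k+1}\to\bar\lambda$ along $\mathcal K$. By (10) and (11), $y^{k+1}\to y^*$ along $\mathcal K$, and by (14), $p_i^{k+1}\to B_i^T\bar\lambda$. The graphs of the $T_i$ are closed, so $(y^*,\bar\lambda)$ is a solution.

Now define $V_k$ with $\lambda^*=\bar\lambda$. This does not change $x^k$. Then $V_{k+1}\to0$ along $\mathcal K$, and since $V_k$ is nonincreasing, $V_k\to0$. Hence $\lambda^k\to\bar\lambda$, and $x^k\to0$ by (17). Finally, (10) and (11) give $y^k\to y^*$.

*Step 3: proof of (b).* Let $\mathbf 1\in\mathbb R^m$ be the vector of ones and $\gamma=(\kappa-1)/(m-1)$. Take

$$
n_i=1,\qquad l=m,\qquad b=0,\qquad\phi_i(y_i)=\tfrac\sigma2y_i^2,\qquad B=\big((1-\gamma)I+\gamma\mathbf 1\mathbf 1^T\big)^{1/2}.
$$

The columns $B_i$ are unit vectors, $\|B\|^2=\kappa$ and $B\mathbf 1=\sqrt\kappa\,\mathbf 1$. So the problem belongs to $\mathcal P(m,\kappa,\sigma)$. Its solutions are the pairs with $y=0$ and $B^T\lambda=0$.

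The method preserves the form $y^k=z_k\mathbf 1$, $\lambda^k=\beta_*\kappa^{-1/2}\rho_k\mathbf 1$, and acts by

$$
z_{k+1}=\frac{2\big(\rho_k-(\kappa-1)t_kz_k\big)}{3\kappa-4+2t_k},\qquad\rho_{k+1}=\rho_k-\kappa t_kz_{k+1}.
$$

Write this as $w^{k+1}=A(t_k)w^k$ with $w^k=(z_k,\rho_k)$. Convergence to a solution requires $\rho_k\to0$. For $\beta=t\beta_*$, the characteristic polynomial of $A(t)$ is a positive multiple of

$$
\chi(\zeta)=(\sigma+\beta)\zeta^2+\big(2(\kappa-1)\beta-\sigma\big)\zeta-(\kappa-1)\beta.
$$

Since $\chi(-1)=2\sigma-(3\kappa-4)\beta$, there is an eigenvalue equal to $-1$ if $\beta=\beta_*$, and one below $-1$ if $\beta>\beta_*$. This proves (b).

*Step 4: necessity in (a).* We use the same problem. Suppose that (19) fails. Then there are $\hat t_k\in\{0,1\}$ with $\sum|t_k-\hat t_k|<\infty$ such that one of the following holds for all large $k$. For $\kappa=2$ this follows from the failure of (20).

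1. $\hat t_k=0$. In this case put $\hat w^k=(2/(3\kappa-4),\,1)$.
2. $\hat t_k=1$. In this case put $\hat w^k=(-1)^k(-2/\kappa,\,1)$.
3. $\kappa=2$ and $\hat t_{k-1}\hat t_k=0$. In this case put $\hat w^k=(1-\hat t_{k-1},\,1)$.

In each case, substitution shows that $\hat w^{k+1}=A(\hat t_k)\hat w^k$ for large $k$. The sequence $\hat w^k$ is bounded, and its second coordinate has modulus $1$.

Apply Lemma 3.3 with the solution $(0,0)$ to runs started at an arbitrary index $i$. It shows that the products $A(t_j)\cdots A(t_i)$ are bounded uniformly in $j\ge i$. Moreover, $A(t)$ is Lipschitz in $t\in[0,1]$ and invertible for $t>0$. For any large $k_0$ we can therefore choose $w^0$ so that $w^{k_0}=\hat w^{k_0}$. From

$$
w^{k+1}-\hat w^{k+1}=A(t_k)(w^k-\hat w^k)+\big(A(t_k)-A(\hat t_k)\big)\hat w^k
$$

we get $\|w^k-\hat w^k\|\le C\sum_{j\ge k_0}|t_j-\hat t_j|$ for $k\ge k_0$, with $C$ independent of $k_0$. If $k_0$ is large enough, this is at most $\frac12$. Then $|\rho_k|\ge\frac12$ for all $k\ge k_0$, so the iterates do not converge to a solution. $\square$

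For every $\kappa$, condition (19) is implied by $\sum t_k(1-t_k)=\infty$, which is Groetsch's condition for the Krasnosel'skii–Mann iteration [3].

**Corollary 3.5.** *For every solvable problem (1), the method converges to a solution from every starting point if $\beta_k>0$,*

$$
\sum_k\beta_k=\infty\qquad\text{and}\qquad\limsup_{k\to\infty}\beta_k<\min_i\frac{2\mu_i}{(3m-4)\|B_i\|^2},
$$

*where a quotient with $B_i=0$ is read as $+\infty$. In particular, it converges whenever $\beta_k\to0$ and $\sum\beta_k=\infty$.*

*Proof.* Take $\kappa=m$ and an admissible $\sigma$ with $\limsup\beta_k<\beta_*$. From some index on, $t_k\le1-\varepsilon$ for some $\varepsilon>0$. Apply Theorem 3.4(a) to the run started at that index. $\square$

**Remark 2.** Since $2/(3m-4)<2/(m-1)$, Theorem 3.4(b) with $\kappa=m$ contradicts [15, Theorem 3.3] for every $m\ge2$. A simple instance is $m=2$, $\mathcal Y_i=\mathbb R$, $g_i(y_i)=y_i$, $B_i=1$, $b=0$ and $\beta=1$. The method then has the orbit

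$$
y_1^k=y_2^k=(-1)^k,\qquad\lambda^k=(-1)^{k+1},
$$

although [15] allows any $\beta\le2$. The error is in the estimate following equation (15) of that paper, which uses $\|\sum_ix_i\|^2\le\sum_i\|x_i\|^2$.

**Remark 3.** Convergence for every constant penalty in an interval does not imply convergence for sequences in that interval. Take $m=2$, $B_1=B_2=1$, $b=0$, $\phi_1=\frac\epsilon2y_1^2$ and $\phi_2=2y_2^2$, with $0<\epsilon<1$. Condition (3) reads

$$
\frac{\beta}{\epsilon+2\beta}+\frac{\beta}{4+2\beta}<\frac23,
$$

so every constant $\beta\in(0,1]$ gives convergence.

Now alternate $\beta=\epsilon$ and $\beta=1$. As $\epsilon\to0$, all entries of the two $3\times3$ iteration matrices stay bounded, except $\partial y_1^{k+1}/\partial\lambda^k=1/(2\epsilon)$ in the first. In the second, $\partial\lambda^{k+1}/\partial y_1^k=1/5$. Their product thus has trace $1/(10\epsilon)+O(1)$, so its spectral radius exceeds $1$ for small $\epsilon$. Hence the bound $\beta_k\le\beta_*$ in Theorem 3.4 cannot be replaced by requiring (3) of each $\beta_k$.

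We finish with error bounds. For $k\ge1$ let

$$
\Gamma_k=\sum_{j<k}\beta_j,\qquad\bar y^k=\frac1{\Gamma_k}\sum_{j<k}\beta_jy^{j+1}.
$$

**Theorem 3.6.** *Consider a problem in $\mathcal P(m,\kappa,\sigma)$. Let $\varepsilon\in(0,1)$ and $0<\beta_k\le(1-\varepsilon)\beta_*$ for all $k$, and put $R=10\sigma\beta_*V_0/\varepsilon$.*

*(a) For $k\ge1$, $\ \|\bar y^k-y^*\|_\mu^2\le R/\Gamma_k$.*

*(b) Suppose in addition that the problem has the form (2) and that $\beta_k\le\sigma/2$ for all $k$, which is automatic if $\kappa\ge8/3$. Then $\|y^k-y^*\|_\mu^2\le8R/\Gamma_k$ for $k\ge1$. If $\Gamma_k\to\infty$, then $\|y^k-y^*\|_\mu^2=o(1/\Gamma_k)$.*

*Proof.* We have $\theta_k\ge\varepsilon t_k$ and $2/\beta_*\ge\varepsilon/(10\sigma)$. So (18) gives

$$
\sum_{k\ge0}\beta_k\big(\Delta_{k+1}+\sigma\|x^k\|^2\big)\le R. \tag{21}
$$

Part (a) follows from (10) and the convexity of $\|\cdot\|_\mu^2$.

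For (b), let $\phi(y)=\sum_i\phi_i(y_i)$. For $k\ge1$ define

$$
\begin{aligned}
E_k&=\phi(y^*)-\phi(y^k)+\langle p^k,y^k-y^*\rangle,\\
W_k&=E_k+\beta_{k-1}\Big[\tfrac12\|d^{k-1}\|_H^2-N(d^{k-1},x^k)+\tfrac\kappa2\|\xi^k\|^2\Big].
\end{aligned}
$$

The strong convexity inequalities at $y^k$ and $y^*$ give

$$
\tfrac12\|y^k-y^*\|_\mu^2\le E_k\le\Delta_k-\tfrac\sigma2\|x^k\|^2 \tag{22}
$$

and

$$
E_k-E_{k+1}\ge\langle p^k-p^{k+1},y^{k+1}-y^*\rangle+\tfrac\sigma2\|d^k\|^2.
$$

Insert (15) with $\hat z=x^{k+1}$, write $N(d^{k-1},x^{k+1})=N(d^{k-1},x^k)+N(d^{k-1},d^k)$, and bound the last term by (7). This yields

$$
2(W_k-W_{k+1})\ge\kappa\big(\beta_{k-1}\|\xi^k\|^2+\beta_k\|\xi^{k+1}\|^2\big)+\sigma\|d^k\|^2-(\beta_{k-1}+\beta_k)\|d^k\|_H^2.
$$

The $\eta$-part of the right side is $(\sigma-\beta_{k-1}-\beta_k)\|\eta^{k+1}-\eta^k\|^2\ge0$. For fixed vectors, the $\xi$-part is affine in $(\beta_{k-1},\beta_k)\in[0,\beta_*]^2$. At the corner $(\beta_*,\beta_*)$ it equals $\frac12\kappa\beta_*\|\xi^k+\xi^{k+1}\|^2$. At the other three corners it is nonnegative because $(\kappa-1)\beta_*\le\sigma$. Hence $W_k$ is nonincreasing.

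By (6), for $k\ge0$,

$$
W_{k+1}=E_{k+1}+\frac{\beta_k}2\Big[(\kappa-1)\|\xi^k\|^2+\|\xi^{k+1}\|^2+\|2\eta^{k+1}-\eta^k\|^2-\|\eta^{k+1}\|^2\Big].
$$

We have $\beta_k\le\sigma/2$, $(\kappa-1)\beta_k\le\sigma$ and $\|2\eta^{k+1}-\eta^k\|^2\le6\|\eta^{k+1}\|^2+3\|\eta^k\|^2$. Therefore

$$
-\tfrac\sigma4\|x^{k+1}\|^2\le W_{k+1}-E_{k+1}\le\sigma\|x^k\|^2+\tfrac32\sigma\|x^{k+1}\|^2.
$$

With (10) and (22), this gives

$$
\tfrac14\|y^{k+1}-y^*\|_\mu^2\le W_{k+1}\le2\big(\Delta_{k+1}+\sigma\|x^k\|^2\big).
$$

So $\sum_j\beta_jW_{j+1}\le2R$ by (21). We conclude with a weighted form of the argument in [1, Lemma 1.2]. Monotonicity gives $\Gamma_kW_k\le2R$, which is the stated bound. It also gives $(\Gamma_k-\Gamma_i)W_k\le\sum_{j\ge i}\beta_jW_{j+1}$ for $k>i$. If $\Gamma_k\to\infty$, letting $k\to\infty$ and then $i\to\infty$ shows that $\Gamma_kW_k\to0$. $\square$

**Remark 4.** As a bound uniform over the class, the order $1/\Gamma_k$ is optimal for each admissible penalty sequence. Fix $k$ with $\Gamma_k\ge\sigma$. Take scalar data $\phi_i=\frac\sigma2y_i^2$, $b=0$, $B_1=(\sigma/\Gamma_k)^{1/2}$ and $B_i=0$ for $i>1$. Start from $y^0=0$ and $\lambda^0=1$, so that $V_0=\beta_*^{-2}$. Then

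$$
\lambda^{j+1}=\frac{\lambda^j}{1+\beta_j/\Gamma_k},\qquad y_1^{j+1}=\frac{B_1\lambda^{j+1}}{\sigma}.
$$

Thus $\lambda^j\ge e^{-1}$ for $j\le k$, and both $\|y^k-y^*\|_\mu^2$ and $\|\bar y^k-y^*\|_\mu^2$ are at least $e^{-2}/\Gamma_k$.

**Remark 5.** The choice $\beta_k=1/\log(k+2)$ uses no problem data. By Corollary 3.5 it gives convergence for every solvable problem (1). For every problem (2) with a KKT point, Theorem 3.6(b), applied from a sufficiently large index, gives $\|y^k-y^*\|^2=o(\log k/k)$.

## 4. Conclusion

On the class $\mathcal P(m,\kappa,\sigma)$ of strongly monotone separable problems, the fully Jacobian method has the same threshold $\beta_*=2\sigma/(3\kappa-4)$ for freely varying penalties as for constant ones. Condition (19) identifies all sequences in $(0,\beta_*]$ that give convergence on the whole class. This corrects the theorem of [15] and removes the need to know the moduli.

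Sharpness here refers to the class, and a particular problem may admit larger penalties. We have not characterized sequences that exceed $\beta_*$ infinitely often. The last-iterate bound is proved only for minimization with $\beta_k\le\sigma/2$.

## REFERENCES

[1] W. Deng, M.-J. Lai, Z. Peng and W. Yin, *Parallel multi-block ADMM with o(1/k) convergence*, Journal of Scientific Computing, 71 (2017), 712–736. Numbering follows arXiv:1312.3040.

[2] T. Goldstein, M. Li and X. Yuan, *Adaptive primal-dual splitting methods for statistical learning and image processing*, Advances in Neural Information Processing Systems, 28 (2015).

[3] C. W. Groetsch, *A note on segmenting Mann iterates*, Journal of Mathematical Analysis and Applications, 40 (1972), 369–372.

[4] D. Han and X. Yuan, *A note on the alternating direction method of multipliers*, Journal of Optimization Theory and Applications, 155 (2012), 227–238.

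[5] B. He, L. Hou and X. Yuan, *On full Jacobian decomposition of the augmented Lagrangian method for separable convex programming*, SIAM Journal on Optimization, 25 (2015), 2274–2312.

[6] B. He, F. Ma and X. Yuan, *Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems*, IMA Journal of Numerical Analysis, 40 (2020), 1188–1216.

[7] B. He, H. Yang and S. Wang, *Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities*, Journal of Optimization Theory and Applications, 106 (2000), 337–356.

[8] B. He and X. Yuan, *On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers*, Numerische Mathematik, 130 (2015), 567–577.

[9] Y. Ma, X. Cai, B. Jiang and D. Han, *Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM*, arXiv:2301.02984, 2023.

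[10] Y. Malitsky and T. Pock, *A first-order primal-dual algorithm with linesearch*, SIAM Journal on Optimization, 28 (2018), 411–432.

[11] L. D. Popov, *A modification of the Arrow–Hurwicz method for search of saddle points*, Mathematical Notes, 28 (1980), 845–848.

[12] S. Sabach and M. Teboulle, *Faster Lagrangian-based methods in convex optimization*, SIAM Journal on Optimization, 32 (2022), 204–227.

[13] P. Tseng, *Applications of a splitting algorithm to decomposition in convex programming and variational inequalities*, SIAM Journal on Control and Optimization, 29 (1991), 119–138.

[14] K. Wang, J. Desai and H. He, *A note on augmented Lagrangian-based parallel splitting method*, Optimization Letters, 9 (2015), 1199–1212.

[15] X.-H. Yan, *A new convergence proof of augmented Lagrangian-based method with full Jacobian decomposition for structured variational inequalities*, Numerical Algebra, Control and Optimization, 6 (2016), 45–54.
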